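# Tight Hardness Bounds for Separating Simple Comb Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer, Letchford and Lodi separate a superclass of the simple comb inequalities in polynomial time. Their algorithm need not return a comb. We determine how much can be achieved if a comb is required. The input is a point in the subtour polytope on $n$ vertices, and the largest possible violation is $\frac12$.

We show that a most violated simple comb among those whose teeth have at most four vertices can be found in polynomial time. With teeth of five vertices, two promise problems are NP-hard. The first, for any fixed $\alpha<\frac13$, is to distinguish points that violate a simple comb by at least $\alpha$ from points that satisfy all comb inequalities. The second is to distinguish points that violate a simple comb by $\frac12$ from points that violate no comb by more than $\kappa/n$, for an absolute constant $\kappa$. Unless P = NP, the tooth size five, the constant $\frac13$ and the order $1/n$ are all best possible.

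## 1 Introduction

An instance of the symmetric traveling salesman problem asks for a cheapest Hamiltonian cycle in a complete graph $(V,E)$ on $n$ vertices. Write $E(S)$ for the edges inside $S\subseteq V$, $\delta(S)$ for the edges leaving $S$, and $E(A:B)$ for the edges between disjoint sets $A$ and $B$. For $x\in\mathbb Q^E$ put $d(S)=x(\delta(S))$ and $x(A:B)=x(E(A:B))$. The *subtour polytope* is given by
$$x\ge0,\qquad d(\{v\})=2\quad(v\in V),\qquad d(S)\ge2\quad(\emptyset\ne S\subsetneq V).$$
Every point to be separated in this paper lies in this polytope.

A *comb* has a handle $H\subset V$ and an odd number $t\ge3$ of pairwise disjoint teeth $T_1,\dots,T_t\subset V$. The two *halves* $T_j\cap H$ and $T_j-H$ of each tooth must be nonempty. Every tour satisfies the comb inequality [5, 9]
$$x(E(H))+\sum_j x(E(T_j))\le |H|+\sum_j|T_j|-\frac{3t+1}{2}.$$
Its *violation* is the left side minus the right side. A comb is *simple* if each tooth has a half with one vertex. It is a *Chvátal comb* if $|T_j\cap H|=1$ for all $j$.

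Polynomial time separation results include, in chronological order: combs whose teeth have two vertices [14]; combs with a fixed number of teeth [4]; maximally violated combs in planar support graphs [8]; a superclass of combs in planar support graphs [11]; and a superclass of simple combs in all graphs [12, 7]. Avis and Tiwary [2] record the separation of simple combs themselves as open.

Recently, Finet and Drouin-Touchette [6] proved that separating general combs is NP-hard. Their reduction produces a point that either violates no comb, or violates by $\frac12$ a comb whose teeth have halves of sizes $(1,1)$ or $(2,2)$. Teeth of the second kind are not simple.

### 1.1 Combs and Simple Domino Parity Inequalities

We measure combs as in [11]. The *slack* of a tooth $T$ with halves $A,B$ is
$$\sigma(T)=\tfrac12\big(d(A)+d(B)+d(T)\big)-3=d(T)-3+x(A:B)=d(A)+d(B)-3-x(A:B).\tag{1}$$
Thus $\sigma(T)\ge|x(A:B)-1|$, and $\sigma(T)$ is symmetric in the three parts $A$, $B$, $V-T$. Let $F$ be the set of edges of $\delta(H)$ that lie inside no tooth. The *cost* of the comb is
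$$d(H)+\sum_j\big(d(T_j)-3\big)=x(F)+\sum_j\sigma(T_j).\tag{2}$$
By the degree equations, the violation equals $(1-\mathrm{cost})/2$.

A *simple tooth* $(i,S)$ has a root $i$ and a body $S$, with $\emptyset\ne S\subsetneq V-i$. Its *size* is $|S|+1$. With $S'=V-S-i$, its slack is
$$\sigma(i,S)=d(S)-x(i:S)-1=x(S:S')-1\ \ge\ \tfrac12\big(d(S)-2\big).\tag{3}$$
A *configuration* $C=(H,\mathcal T)$ is a set $H\subseteq V$ together with an odd number of simple teeth, which may overlap arbitrarily. Let $F$ be the symmetric difference of $\delta(H)$ and all the sets $E(i:S)$ for $(i,S)\in\mathcal T$, and put
$$\mathrm{cost}(C)=x(F)+\sum_{(i,S)\in\mathcal T}\sigma(i,S).$$
Configurations describe the *simple domino parity (DP) inequalities* of [7], and the violation is again $(1-\mathrm{cost})/2$. A simple comb is a configuration with at least three teeth in which the sets $S+i$ are disjoint and $H$ separates each root from its whole body. The two definitions of cost then agree.

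Fleischer, Letchford and Lodi separate simple DP inequalities in polynomial time. They also show that these inequalities are not implied by combs [7, Section 2]. In their example the largest tooth has five vertices and the violation is $\frac13$.

### 1.2 Our results

We show that these two numbers mark exactly where the search for a simple comb becomes hard.

* **Tooth size.** For teeth of size at most four, a most violated simple comb can be found in polynomial time (Theorem 3.6). This extends the theorem of Padberg and Rao [14]. Both lower bounds below hold for teeth of size at most five. With [6], this settles the complexity of comb separation for all bounds on the smaller and the larger half of a tooth (Corollary 3.7).
* **Promised violation.** For each $\alpha<\frac13$, finding any violated comb is NP-hard even if a Chvátal comb is violated by at least $\alpha$ (Theorem 2.1). If a simple comb is violated by at least $\frac13$, a violated one can be found in polynomial time (Proposition 3.8).
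* **Achievable violation.** If a simple comb is violated by $\frac12$, finding a comb violated by more than $\kappa/n$ is NP-hard (Theorem 2.2), while violation $1/n$ is achievable (Proposition 3.8).

As in [6], we represent variables by subgraphs that the handle cannot split, and we locate teeth by classifying small cuts. The instances of [6] have violation $\frac12$ or none, a gap that Proposition 3.8 shows to be easy for simple combs. Our instances instead accumulate many small costs, and we control the total by PCP theorems. The gadget is modeled on the large tooth in the example of [7].

Section 2 gives the construction and Section 3 the matching algorithms. Sections 4 and 5 prove the main theorems. All remaining proofs are in the Appendix.

## 2 Teeth with five vertices are hard

**Theorem 2.1** *For each fixed $0<\alpha<\frac13$, it is NP-hard to distinguish the following cases for a point $x$ in the subtour polytope.*

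1. *Some Chvátal comb with teeth of size at most five is violated by at least $\alpha$.*
2. *No comb inequality is violated.*

**Theorem 2.2** *There is a constant $\kappa$ such that it is NP-hard to distinguish the following cases for a point $x$ in the subtour polytope on $n>2\kappa$ vertices.*

1. *Some simple comb with teeth of size at most five is violated by $\frac12$.*
2. *No comb inequality is violated by more than $\kappa/n$.*

Both theorems come from one construction, with different parameters.

### 2.1 Triple Systems

A *triple system* is a set of variables, including two special variables $\top$ and $\bot$, with a nonempty list of triples $(p,q,z)$ of variables such that $p\ne q$. An *assignment* $\varphi$ maps the variables to $\{0,1\}$, with $\varphi(\top)=1$ and $\varphi(\bot)=0$.

A triple is *cut* if $\varphi(p)\ne\varphi(q)$. It is *bad* if it is cut and $\varphi(z)=\varphi(p)$. Let $\mathrm{cut}(\varphi)$ and $\mathrm{bad}(\varphi)$ count these triples.

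### 2.2 The Point

Fix a triple system and rationals $0\le\lambda\le\varepsilon\le\frac14$. Put $\mu=\varepsilon-\lambda$.

**Gadgets.** For each triple $(p,q,z)$ take two copies, called *twins*, of the gadget $Q=\{h,a,a',b,b'\}$ in Figure 1. Each gadget vertex $g$ has a variable and a *strength* $\omega_g\in[0,1]$, which is the weight it needs to reach degree two. Note that $x(E(Q))=4$.

| Edge | $ha,\ ha'$ | $ab,\ a'b'$ | $bb'$ | $aa'$ |
|---|---|---|---|---|
| Weight | $(1+\lambda)/2$ | $1$ | $1-\varepsilon$ | $\mu$ |

| Vertex | $h$ | $a,\ a'$ | $b,\ b'$ |
|---|---|---|---|
| Variable | $p$ | $q$ | $z$ |
| Strength | $1-\lambda$ | $(1-\lambda)/2-\mu=(1+\lambda)/2-\varepsilon$ | $\varepsilon$ |

*Figure 1: The gadget is the cycle $h\,a\,b\,b'\,a'$ with the chord $aa'$. The simple tooth $(h,\{a,a',b,b'\})$ has slack $\lambda$.*

**An auxiliary graph $\Gamma$.** Add an unused variable if needed, so that the number of variables is even. The variables are vertices of $\Gamma$. For each gadget vertex, add two new *helpers* adjacent to its variable. Add three *hubs* adjacent to all variables and helpers. Finally, add a perfect matching on the variables other than $\top,\bot$.

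The graph $\Gamma$ is simple. It is 3-connected, since it has a spanning $K_{3,N}$ with $N\ge3$. Its only vertices of odd degree are $\top$ and $\bot$.

**Rings and links.** Create a vertex $(v,e)$ for each vertex $v$ of $\Gamma$ and each edge $e$ at $v$. For each edge $e=vw$, join $(v,e)$ to $(w,e)$ by a *link* of weight 1. For each $v$, join the vertices $(v,\cdot)$ in a cycle $R_v$ with edges of weight $\frac12$, called a *ring*. Order the rings so that, for each gadget vertex $g$, the two edges to its helpers give consecutive vertices $u,u'$ on the ring of its variable.

**Stubs.** For each such $g,u,u'$, add *stubs* $gu$ and $gu'$ of weight $\omega_g/2$, and lower the weight of $uu'$ by $\omega_g/2$.

All other weights are zero. This defines a nonnegative $x$ in which every degree is two. The number $n$ of vertices is linear in the number of variables and triples.

A *cell* is the vertex set of a link or of a gadget. The cells partition $V$. Two cells are joined by at most one edge of positive weight, and its weight is at most $\frac12$. No two gadgets are joined, and each link meets at most one stub.

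**Lemma 2.3** *The point $x$ is in the subtour polytope. If $d(X)<3$, then $X$ or $V-X$ is contained in a cell.*

**Lemma 2.4** *For every assignment $\varphi$ there is a simple comb with teeth of sizes two and five whose cost is*
$$c(\varphi)=2\lambda\,\mathrm{cut}(\varphi)+4\varepsilon\,\mathrm{bad}(\varphi).$$
*It is a Chvátal comb if $\varphi(p)=1$ for every cut triple $(p,q,z)$.*

**Lemma 2.5** *If a comb, simple or not, has cost less than $1-2\mu$, then its cost is at least $c(\varphi)$ for some assignment $\varphi$.*

## 3 Separation of Simple Combs

We now show that the bounds of Section 2 are tight. The method is to find a cheap configuration and convert it to a comb.

### 3.1 Odd Cuts

A simple tooth is *light* if its slack is less than $\frac12$. Teeth $(i,S)$ and $(i,T)$ *cross* if $S$ and $T$ divide $V-i$ into four nonempty parts.

**Lemma 3.1 ([12, 7])** *The light teeth can be listed in polynomial time. Two light teeth with the same root do not cross.*

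The next lemma is the odd cut method of [3, 12, 7], with arbitrary weights in place of slacks.

**Lemma 3.2** *Let $\mathcal S$ be a nonempty list of simple teeth with nonnegative weights, such that no two with the same root cross. Among configurations with teeth from $\mathcal S$, one that minimizes $x(F)$ plus the total weight of its teeth can be found in polynomial time.*

### 3.2 Simplifying a Configuration

To *complement* a tooth $(i,S)$ is to replace it by $(i,S')$ and move $i$ into or out of $H$. This changes neither $F$ nor the cost. All operations below take polynomial time. The first lemma is a variant of Lemmas 3.9 and 4.3 of [7].

**Lemma 3.3** *Let $(i,S)$ and $(j,T)$ be two teeth of a configuration. With a suitable change of $H$, none of the following increases the cost.*

* *(a) If $i=j$, delete both teeth.*
* *(b) If $i\ne j$, $i\notin T$, $j\notin S$, and one body contains the other, delete both teeth.*
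* *(c) If $i\ne j$, $i\notin T$, $j\notin S$, and neither body contains the other, replace the teeth by $(i,S-T)$ and $(j,T-S)$.*

**Lemma 3.4** *Suppose a configuration has cost less than 1, its roots are distinct, and no body contains a root. Then it can be turned into a simple comb of no greater cost by deleting teeth, shrinking bodies and changing $H$. In particular, every configuration with one tooth has cost at least 1.*

It remains to handle bodies that contain roots. Nested teeth were studied in connection with facets by Naddef and Wild [13]. We use the following decomposition. If the roots are distinct, then for each tooth $(i,S)$ the numbers of roots in $S$ and in $S'$ have the same parity.

**Lemma 3.5** *Let $C$ be a configuration with distinct roots and let $(i,S)$ be one of its teeth. Let $\mathcal T_1$ and $\mathcal T_2$ be the sets of teeth rooted in $S$ and in $S'$.*

* *(a) If $|\mathcal T_1|$ is odd, there are configurations $C_1,C_2$ with tooth sets $\mathcal T_1,\mathcal T_2$ such that*
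$$\mathrm{cost}(C_1)+\mathrm{cost}(C_2)\le\mathrm{cost}(C)+1.$$
* *(b) If $|\mathcal T_1|$ is even, there are configurations $C_1,C_2$ with tooth sets $\mathcal T_1+(i,S)$ and $\mathcal T_2+(i,S)$ such that*
$$\mathrm{cost}(C_1)+\mathrm{cost}(C_2)\le\mathrm{cost}(C)+1+2\sigma(i,S).$$

### 3.3 The Separation Algorithms

**Theorem 3.6** *Let $k\in\{2,3,4\}$ and let $x$ be in the subtour polytope. If $x$ violates a simple DP inequality with teeth of size at most $k$, then it violates a simple comb with teeth of size at most $k$ by at least as much. In polynomial time one can find a most violated such comb, or determine that none is violated.*

For $1\le r\le s\le\infty$, an *$(r,s)$-comb* is a comb in which the smaller half of each tooth has at most $r$ vertices and the larger half has at most $s$.

**Corollary 3.7** *For points in the subtour polytope, $(r,s)$-combs can be separated in polynomial time if $r=1$ and $s\le3$. In every other case separation is NP-hard.*

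The first statement is Theorem 3.6. The case $s\ge4$ follows from Theorem 2.1, and the case $r\ge2$ follows from the reduction of [6] described in Section 1.

The next proposition matches the constant in Theorem 2.1 and the order of magnitude in Theorem 2.2. It holds for teeth of any size.

**Proposition 3.8** *Suppose a point in the subtour polytope violates a simple comb by $\alpha\ge\frac13$. Then in polynomial time one can find a simple comb whose violation is positive and at least $(6\alpha-2)/n$.*

## 4 Proof of Theorems 2.1 and 2.2

### 4.1 Theorem 2.1

A *label cover* instance is a bipartite graph with sides $U,W$ and a map $\pi_{uw}:[R]\to[L]$ for each edge $uw$. A labeling $\ell$ gives labels in $[R]$ to $U$ and labels in $[L]$ to $W$. It *satisfies* $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. We use the following theorem [1, 15]. For every $\eta>0$ there are constants $R,L$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$.

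Define the *value* of an assignment as $\mathrm{cut}(\varphi)+2\,\mathrm{bad}(\varphi)$. The next lemma gives a gap approaching three.

**Lemma 4.1** *Fix an integer $m\ge5$. Given a triple system and a positive integer $P$, it is NP-hard to distinguish the following cases.*

1. *Some assignment has value at most $P(1+6/m)$, and has $\varphi(p)=1$ for each cut triple $(p,q,z)$.*
2. *Every assignment has value at least $P(3-2/m)$.*

**Proof.** Take a label cover instance for $\eta=m^{-2}$. Introduce variables $z_{u,i}$ for $u\in U$, $i\in[R]$, and $y_{w,j}$ for $w\in W$, $1\le j<L$. Put $y_{w,L}=\bot$.

Regard a triple $(p,q,z)$ as a *step* between $p$ and $q$. A step $(p,q,p)$ is *rigid*: it is bad whenever it is cut.

For each edge $uw$ and each map $f:[R]\to[m]$, put $D=f^{-1}(1)$ and build a path of steps from $\top$ to $\bot$ in two parts.

* The first part starts at $\top$. For each $i\in D$ in turn, it goes from its current end $v$ to $z_{u,i}$, and then to a new variable $v'$. It uses the rigid steps $(v,z_{u,i},v)$ and $(v',z_{u,i},v')$.
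* The second part has $L$ segments, and segment $j$ ends at $y_{w,j}$. This segment has one step $(p,q,z_{u,i})$, traversed from $p$ to $q$, for each $i\in\pi_{uw}^{-1}(j)$. We call it *step $i$*. Variables inside a segment are new. If $\pi_{uw}^{-1}(j)$ is empty, the segment is a single rigid step.

Let $P$ be the number of paths. As $m$, $R$ and $L$ are constants, the system has linear size. The value of an assignment is the sum of its values on the paths.

Suppose $\ell$ satisfies all edges. Set $z_{u,i}=0$ exactly when $i=\ell(u)$, and $y_{w,j}=1$ exactly when $j<\ell(w)$. On each path, set the new variables to 1 before step $\ell(u)$ and to 0 after it. This step lies in segment $\ell(w)$, so it is cut, and it is not bad.

If $\ell(u)\notin D$, no other step is cut, and the path has value 1. If $\ell(u)\in D$, two rigid steps are also cut, and the path has value 7. The latter happens on a fraction $1/m$ of the paths. Every cut triple has first entry 1. This gives case 1.

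Now suppose every labeling satisfies at most a fraction $m^{-2}$ of the edges, and let $\varphi$ be any assignment. Put $\Lambda_u=\{i:\varphi(z_{u,i})=0\}$. Let $\ell(w)$ be the least $j$ with $\varphi(y_{w,j})=0$.

Each path has an odd number of cut steps. So its value is at least 3, unless exactly one step is cut and that step is not bad. Call such a path *cheap*. It has value 1, and its variables are 1 before the cut step and 0 after it. The cut step is not rigid, so it is step $i$ for some $i\in\Lambda_u$, and it lies in segment $\ell(w)$. Hence a cheap path has
$$\ell(w)\in\pi_{uw}(\Lambda_u)\qquad\text{and}\qquad D\cap\Lambda_u=\emptyset .$$

For an edge $uw$ that meets the first condition, the fraction of maps $f$ that meet the second is $(1-1/m)^{|\Lambda_u|}\le m/|\Lambda_u|$. If $\ell(u)$ is drawn uniformly from $\Lambda_u$, the same edge is satisfied with probability at least $1/|\Lambda_u|$. (Label $u$ arbitrarily if $\Lambda_u=\emptyset$.) So the fraction of cheap paths is at most $m$ times the expected fraction of satisfied edges, and hence at most $1/m$. This gives case 2. ∎

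Apply Section 2.2 to this system with
$$\lambda=\varepsilon=\frac1{2P(3-2/m)},\qquad\mu=0.$$
Then $c(\varphi)$ is $2\varepsilon$ times the value of $\varphi$. In case 2 every assignment has $c(\varphi)\ge1$, so by Lemma 2.5 no comb is violated. In case 1, Lemma 2.4 gives a Chvátal comb of cost at most $(m+6)/(3m-2)$. Its violation is at least $(m-4)/(3m-2)$, which exceeds $\alpha$ for large $m$. This proves Theorem 2.1. ∎

### 4.2 Theorem 2.2

By Håstad's theorem [10], it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every truth assignment fails at least a tenth of the clauses. Take such a formula with $M$ clauses. By repeating clauses we may assume that $M$ exceeds any given constant.

Introduce a variable for each literal that occurs and for its negation. For each clause $l_1\vee l_2\vee l_3$, introduce a new variable $y$ and five triples:
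$$(l_1,y,l_2),\qquad(y,\top,l_3),\qquad(l_j,\bot,\bar l_j)\quad(j=1,2,3).$$
A satisfying truth assignment, extended by $y=l_1\vee l_2$, makes no triple bad.

Conversely, suppose none of the five triples of a clause is bad under $\varphi$. The first two force $\varphi(l_j)=1$ for some $j$, and the last three then force $\varphi(\bar l_j)=0$. So the truth assignment that $\varphi$ gives to the positive literals satisfies the clause. Hence $\mathrm{bad}(\varphi)\ge M/10$ for every $\varphi$ in the unsatisfiable case.

Apply Section 2.2 with $\lambda=0$ and $\varepsilon=\mu=5/(2M)$. In the satisfiable case, Lemma 2.4 gives a simple comb of cost 0. In the other case $c(\varphi)\ge1$ for every $\varphi$. By Lemma 2.5, every comb then has cost at least $1-2\mu$, and so violation at most $5/(2M)$. Since $n=O(M)$, this proves Theorem 2.2. ∎

## 5 Proof of Theorem 3.6

Start with a configuration $C$ of cost less than 1 whose bodies have at most $k-1\le3$ vertices. We reduce it until no body contains a root, and then apply Lemma 3.4.

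By Lemma 3.3(a) we may take the roots to be distinct. Write $S_i$ for the body with root $i$. Form a digraph on the roots with an arc $i\to j$ whenever $j\in S_i$. Three kinds of pairs can be reduced.

1. If there is no arc between $i$ and $j$ but their bodies meet, apply Lemma 3.3(b) or (c).
2. If $i\to j$ and $j\to i$, complement both teeth and apply Lemma 3.3(b) or (c). Either both teeth disappear, or their new bodies are $S_j-S_i-i$ and $S_i-S_j-j$.
3. If $i\to j$ is the only arc between $i$ and $j$ and their bodies are disjoint, then $S_j\subseteq V-S_i-i$. Complement the tooth at $i$ and delete both teeth by Lemma 3.3(b).

When none of these applies, we have the following property.

> $(*)$ Two roots are joined by exactly one arc if their bodies meet, and by no arc otherwise.

In that situation we use a fourth reduction.

4. If $S_i$ contains an odd number of roots, apply Lemma 3.5(a) at $(i,S_i)$ and replace $C$ by $C_2$.

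To see that this does not increase the cost, we show $\mathrm{cost}(C_1)\ge1$. If $S_i$ contains one root, this is Lemma 3.4. Otherwise $S_i$ consists of three roots. By $(*)$, the body of each meets $S_i$, so each has an arc to another of the three. The three roots therefore induce a directed triangle, and each body of $C_1$ contains exactly one root of $C_1$. Lemma 3.5(a) splits $C_1$ into two configurations with one tooth each. Hence $2\le\mathrm{cost}(C_1)+1$.

Each reduction lowers the total size of the teeth, and none raises the cost or the maximum size. So after polynomially many reductions, $(*)$ holds and every body contains zero or two roots.

**Lemma 5.1** *In the reduced configuration, the bodies along a directed cycle have no common vertex.*

**Proof.** Otherwise, by $(*)$, the roots on the cycle induce a tournament. A tournament with a directed cycle has a directed triangle. Let $X,Y,Z$ be the bodies of this triangle. They have a common vertex, and each contains a root that lies in neither of the other two. We use the standard inequality
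$$d(X)+d(Y)+d(Z)\ge d(X\cap Y\cap Z)+d(X-Y-Z)+d(Y-X-Z)+d(Z-X-Y),$$
which holds edge by edge. The right side is at least 8. By (3), the three slacks sum to at least 1, contradicting $\mathrm{cost}(C)<1$. ∎

**Lemma 5.2** *In the reduced configuration, no body contains a root.*

**Proof.** Call a root *full* if its body contains two roots. Suppose $i$ is full. The bodies of both roots in $S_i$ meet $S_i$. If no arc joined these two roots, both bodies would contain the only remaining vertex of $S_i$, contradicting $(*)$. So we may name them $f(i)$ and $g(i)$, with $f(i)\to g(i)$.

The body of $g(i)$ meets $S_i$ but contains neither $f(i)$ nor $g(i)$. Hence
$$S_i=\{f(i),g(i),u(i)\},\qquad u(i)\in S_{g(i)},$$
where $u(i)$ is not a root. The root $f(i)$ is full, because its body contains a root.

Suppose $g(i)$ is not full for some full $i$. It is one of the two roots in $S_{f(i)}$, and $f(f(i))$ is full, so $g(f(i))=g(i)$. Iterating $f$ leads to a directed cycle whose bodies all contain $g(i)$.

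Otherwise $g(i)$ is full for every full $i$. The body of a full root contains exactly one non-root, so $u(g(i))=u(i)$. Iterating $g$ leads to a directed cycle whose bodies all contain $u(i)$.

Both cases contradict Lemma 5.1. ∎

Lemma 3.4 now gives the first statement of the theorem.

For the algorithm, consider each of the $O(n^4)$ simple teeth $\tau$ of size at most $k$. Apply Lemma 3.2, with slacks as weights, to $\tau$ together with all light teeth of size at most $k$ whose root differs from that of $\tau$.

A violated simple comb has distinct roots and at most one tooth that is not light. So if its teeth have size at most $k$, it is feasible in one of these problems. If the cheapest configuration found has cost at least 1, no such comb is violated. Otherwise we convert it as above and obtain a most violated one. ∎

## Appendix

**Proof of Lemma 2.3:** Every nonempty subset $Y$ of a cell has $x(E(Y))\le|Y|-1$, and hence $d(Y)\ge2$. This is clear if $Y$ induces a forest. The remaining sets are $\{h,a,a'\}$, this set with one of $b,b'$ added, $\{a,a',b,b'\}$, and $Q$. They span weights $1+\varepsilon$, $2+\varepsilon$, $3-\lambda$ and $4$.

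Let $X$ be a nonempty proper set with $d(X)<3$. A cut ring edge, together with its stubs if it has any, contributes $\frac12$ to $d(X)$. So each ring split by $X$ contributes at least 1, as does each cut link. There are therefore at most two split rings and cut links in total. Deleting the corresponding vertices and edges leaves $\Gamma$ connected. Thus all unsplit rings lie on one side. Replacing $X$ by $V-X$ if needed, we assume they lie outside $X$.

Each ring vertex in $X$ either has a cut link, or is linked to a vertex of $X$ on another split ring. If one ring is split, at most one link is cut, so $X$ has one ring vertex. If two rings are split, no link is cut, so the ring vertices of $X$ form the unique link between them. In all cases $X$ meets at most one link.

Suppose $X$ meets $k$ cells. The weight between its $k$ pieces is that of at most one stub, so $d(X)\ge2k-1$. Hence $k=1$, and $d(X)\ge2$ by the first paragraph. ∎

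**Proof of Lemma 2.4:** Extend $\varphi$ by 0 on hubs and helpers. Give ring $R_v$ the color $\varphi(v)$. In a gadget for $(p,q,z)$, give $h$ the color $\varphi(p)$ and give $a,a'$ the color $\varphi(q)$. Give $b,b'$ the color $\varphi(q)$ if the triple is cut, and $\varphi(z)$ otherwise. Let $H$ be the set of vertices of color 1. The teeth are:

* the links in $\delta(H)$;
* the gadgets of cut triples;
* the pairs $\{a,b\}$ and $\{a',b'\}$ in gadgets of uncut triples with $\varphi(z)\ne\varphi(q)$.

The number of link teeth is odd, because $\top$ is the only vertex of $\Gamma$ with odd degree and color 1. It is at least three, because $\top$ is adjacent to the hubs. The other teeth come in pairs.

A gadget tooth has slack $\lambda$, and all other teeth have slack 0. The only positive edges of $F$ are the stubs at $b,b'$ in gadgets of bad triples. They weigh $2\varepsilon$ per gadget. So the cost is $c(\varphi)$. A gadget tooth meets $H$ in $\{h\}$ when $\varphi(p)=1$, which gives the last statement. ∎

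**Proof of Lemma 2.5:** Take a comb of cost less than $1-2\mu$. Replacing $H$ by $V-H$ does not change the cost, and we do so freely.

*Step 1: each half of each tooth lies in a cell.* Let $T$ have halves $A,B$, and put $Z=V-T$. Since $\sigma(T)<1$, we have $d(A)+d(B)+d(Z)<8$. So two of the three parts have cut value less than 3. By Lemma 2.3, at least two parts are each contained in a cell. If the claim fails, we may assume these are $Z$ and $A=T\cap H$. The set $Z$ contains two other teeth, so its cell is a gadget $Q$.

Suppose $A$ lies in a different cell. Since $\sigma(T)\ge1-x(A:Z)$, a positive edge joins $A$ to $Z$. It is unique, and it is a stub $gu$ with $g\in Z$. The other stub $gu'$ of $g$ ends in $B$. One of these two stubs is in $\delta(H)$, and neither lies inside a tooth. The cost is therefore at least $(1-x_{gu})+x_{gu}=1$, a contradiction.

So $A=\{g\}$ and $Z=Q-g$ for some $g\in Q$. There are exactly two other teeth, both pairs, and $H$ is a three-vertex subset of $Q$. Let $\rho$ be the weight of the edges of $E(Q)$ that lie neither inside $H$ nor inside one of the two pairs. Using $x(E(Q))=4$ and $d(Z)=4-2\omega_g$ in (2), we get
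$$\mathrm{cost}=14-2(4-\rho)+(4-2\omega_g)-9=1+2(\rho-\omega_g).$$

Each of the two vertices of $Q-H$ meets an edge of the 5-cycle that is counted in $\rho$. Every cycle edge has weight at least $\frac12$. If $g\ne h$, then $\rho\ge\frac12\ge\omega_g$. If $g=h$, then either two cycle edges are counted, or one that avoids $h$ is counted. So $\rho\ge1-\varepsilon=\omega_h-\mu$. In both cases the cost is at least $1-2\mu$, a contradiction.

*Step 2: no ring is split by $H$, and each tooth lies in a cell.* A tooth with halves $A,B$ in different cells has $x(A:B)\le\frac12$, so $\sigma(T)\ge1-x(A:B)\ge x(A:B)$. Thus the cost is at least the weight of all edges of $\delta(H)$ between different cells. A split ring would contribute at least 1 to this weight, so no ring is split.

A tooth with halves in different cells has slack less than 1, so a positive edge joins its halves. This edge must now be a stub $gu$. The other stub $gu'$ is also in $\delta(H)$. It leaves the tooth, so it is in $F$. As in Step 1 the cost is at least 1, a contradiction.

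For each vertex $v$ of $\Gamma$, put $\varphi(v)=1$ if $R_v\subseteq H$ and $\varphi(v)=0$ otherwise. We call triples cut or bad with respect to this map. Every link in $\delta(H)$ is a tooth, since it has weight 1 and so cannot be in $F$. The number of link teeth is therefore congruent to $\varphi(\top)+\varphi(\bot)$ modulo 2.

*Charge* each gadget with the slacks of the teeth inside it and the weight of the edges of $F$ that meet it. The charges sum to at most the cost.

*Step 3: a gadget of an uncut triple contains zero or two teeth.* Suppose it contains exactly one. We may assume $\varphi(p)=\varphi(q)=0$. Let $W$ be the weight of the edges of $\delta(H)$ that meet $Q$. By (1), the charge is at least $W-1$. The set $Y=H\cap Q$ is a nonempty proper subset of $Q$. There are three cases.

* At most one of $b,b'$ is in $Y$. Then $W\ge d(Y)\ge2$, for either value of $\varphi(z)$.
* Both $b,b'$ are in $Y$ and $h\notin Y$. If $a\notin Y$, the edge $ab$ contributes 1. If $a\in Y$, the edge $ha$ and the stubs of $a$ contribute $1-\mu$. The same holds for $a'$, so $W\ge2-2\mu$.
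* All of $b,b',h$ are in $Y$. Then, say, $a\notin Y$, and $W\ge x_{ab}+x_{ha}+\omega_h\ge2$.

In each case the charge is at least $1-2\mu$, a contradiction.

*Step 4: gadgets of cut triples.* Call such a gadget *standard* if it is a tooth with halves $\{h\}$ and $\{a,a',b,b'\}$, and $h$ is on the same side as $R_p$. Its charge is then $\lambda$, plus $2\varepsilon$ if the triple is bad.

Suppose both $ha$ and $ha'$ join the halves of one tooth. If the half containing $a,a'$ missed $b$ or $b'$, its cut value would be $4-2\mu$, and the slack would be at least $1-\mu$. So the tooth is $(h,\{a,a',b,b'\})$. If $h$ were separated from $R_p$, the charge would be at least $\lambda+\omega_h=1$. Hence the gadget is standard.

Now consider a gadget that is not standard. Since $R_p$ and $R_q$ are on opposite sides, $\delta(H)$ contains the first stub of $h$, or the edge $ha$, or both stubs of $a$. Each alternative adds at least $\omega_a$ to the charge. This is clear for edges of $F$, and all stubs in $\delta(H)$ are in $F$. If instead $ha$ joins the halves $A,B$ of a tooth, then $ha'$ does not, and so
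$$x(A:B)\le x_{ha}+\mu=1-\omega_a\qquad\text{or}\qquad x(A:B)\ge x_{ha}+1-\varepsilon=1+\omega_a .$$
The slack of this tooth is then at least $\omega_a$.

The same argument, with $a'$ and the second stub of $h$, gives a separate contribution. So the charge is at least $2\omega_a=1-\lambda-2\mu\ge\lambda$. The twin gadget is charged at least $\lambda$, whether or not it is standard. Together they are charged at least $1-2\mu$, a contradiction.

Thus all gadgets of cut triples are standard. They come in twins, so by Step 3 the total number of teeth inside gadgets is even. The number of link teeth is then odd, and $\varphi(\top)\ne\varphi(\bot)$. We may assume $\varphi(\top)=1$. The charges of the standard gadgets sum to $c(\varphi)$. ∎

**Colorings.** The proofs of Lemmas 3.2 and 3.5 use another view of a configuration. Give the end at $i$ of the edge $ij$ the color
$$\chi(i,j)=[i\in H]+|\{(i,S)\in\mathcal T:j\in S\}|\pmod2 .$$
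Then $F$ is the set of edges whose two ends have different colors. If the roots are distinct, a non-root has one color on all its ends, while a root has one color toward its body and the other color elsewhere. Conversely, every coloring of this form comes from some choice of $H$.

**Proof of Lemma 3.2:** If a tooth and its complement are both listed, keep one of least weight. For each $i$, the teeth with root $i$ give noncrossing bipartitions of $V-i$. Represent them by a tree with one edge per tooth, in which every $j\in V-i$ is assigned to a node. Give each tree edge the weight of its tooth.

For each edge $ij$, join the node of $j$ in the tree of $i$ to the node of $i$ in the tree of $j$, with weight $x_{ij}$. Two-colorings of the nodes correspond to pairs $(H,\mathcal T)$, where $\mathcal T$ is the set of cut tree edges and $F$ is the set of other cut edges. A minimum cut with an odd number of tree edges can be found by [14]. ∎

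**Proof of Lemma 3.3:** We use the inequality $\sigma(i,S)\ge1-x(i:S)$ and the identity
$$d(S)+d(T)=d(S-T)+d(T-S)+2x\big(S\cap T:V-(S\cup T)\big).\tag{4}$$

(a) Suppose $S\subseteq T$. Deleting the teeth changes $F$ by $E(i:T-S)$. This set has weight
$$2-x(i:S)-x(i:V-T-i)\le\sigma(i,S)+\sigma(i,T).$$
If neither body contains the other, we also move $i$ across $H$. Then $F$ changes by a set of weight $2-x(i:S\triangle T)$. By (4), $d(S)+d(T)\ge4+2x(i:S\cap T)$. So by (3) this weight is again at most $\sigma(i,S)+\sigma(i,T)$.

(b) Say $S\subseteq T$, and put $Z=V-T-i-j$. Delete the teeth and replace $H$ by $H\triangle T$. Then $F$ changes by $E(i:T-S)\cup E(T:Z)$. The weight of this set is
$$\big(1-x(i:S)\big)+\big(x(i:T)+x(T:Z)-1\big)\le\sigma(i,S)+\sigma(j,T).$$

(c) Put $w=x(i:S\cap T)+x(j:S\cap T)$. The set $F$ changes by edges of total weight $w$. By (3) and (4), the sum of the two slacks drops by at least $2w-w=w$. ∎

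**Proof of Lemma 3.4:** Apply Lemma 3.3(b) and (c) until the bodies are disjoint. The sets $S+i$ are then disjoint, and we treat the teeth one at a time.

For a tooth $(i,S)$, let $S_2$ be the part of $S$ on the same side of $H$ as $i$, and let $S_1=S-S_2$. Then $F$ contains $E(i:S_2)$ and $E(S_1:S_2)$. If $S_1$ were empty, the cost would be at least $\sigma(i,S)+x(i:S)\ge1$. So $S_1\ne\emptyset$.

Put $\Delta=x(S_2:S')-x(S_1:S_2)$. Moving $S_2$ across $H$ changes the cost by at most $\Delta$. Replacing the body by $S_1$ changes it by at most $-\Delta$. We choose an option that does not raise the cost. Afterwards $H$ separates the root from its whole body, and the other teeth are unaffected.

At the end, the cost is given by (2). With a single tooth $T$ it would be $d(H)+d(T)-3\ge1$. So there are at least three teeth, and we have a simple comb. ∎

**Proof of Lemma 3.5:** Let $i$ have color $c$ toward $S$ and color $1-c$ toward $S'$. We define $C_1$ and $C_2$ by recoloring.

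* In case (a), $C_1$ gives all ends at vertices of $S'+i$ the color $c$. The configuration $C_2$ gives all ends at vertices of $S+i$ the color $1-c$.
* In case (b), $C_1$ gives all ends at vertices of $S'$ the color $1-c$. The configuration $C_2$ gives all ends at vertices of $S$ the color $c$.

All other ends keep their colors. These colorings have the stated teeth. Let $F_1,F_2$ be their sets of edges with differently colored ends.

An edge inside $S+i$ is never in $F_2$, and is in $F_1$ exactly when it is in $F$. The symmetric statement holds inside $S'+i$. An edge of $E(S:S')$ is in both $F_1$ and $F_2$ only if it is in $F$, since the two recolorings use opposite colors. Hence
$$x(F_1)+x(F_2)\le x(F)+x(S:S')=x(F)+1+\sigma(i,S).$$
The slack $\sigma(i,S)$ is counted once in $C$. In $C_1$ and $C_2$ together, it is counted zero times in case (a) and twice in case (b). Every other slack is counted once on each side. ∎

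**Proof of Proposition 3.8:** For each light tooth $\tau=(i,S)$, apply Lemma 3.2 to $\tau$ and all light teeth rooted outside $S+i$. Give $\tau$ the weight $\sigma(\tau)$, and give every other tooth three times its slack. Let $C$ be the configuration of least total weight $w$ over all these problems.

The promised comb has cost $1-2\alpha\le\frac13$, so all its teeth are light. It is feasible when $\tau$ is its tooth of largest slack, and its weight there is at most $3(1-2\alpha)-2\sigma(\tau)$. If $\sigma(\tau)=0$, its weight equals its cost. Hence $w\le3-6\alpha$ and $w<1$.

By Lemma 3.3(a) we can make the roots of $C$ distinct. This does not raise its weight, since every tooth weighs at least its slack.

Call a tooth $(i,S)$ of a configuration *two-sided* if both $S$ and $S'$ contain roots. Let $\Phi$ be the cost plus twice the sum of the slacks of the two-sided teeth. The tooth $\tau$ is not two-sided, so $\Phi(C)\le w$.

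Apply Lemma 3.5 at a two-sided tooth. That tooth either disappears or is two-sided in neither $C_1$ nor $C_2$, and no other tooth becomes two-sided. Therefore
$$\big(1-\Phi(C_1)\big)+\big(1-\Phi(C_2)\big)\ge1-\Phi(C).$$
Continue on the resulting configurations. Each split lowers the total number of two-sided teeth, so after at most $n$ splits none is left. Then $\Phi$ equals the cost for each final configuration.

No split raises the sum of $|\mathcal T|-1$ over the configurations, and this sum starts below $n$. A configuration of cost less than 1 has at least three teeth. So fewer than $n/2$ final configurations have cost less than 1, and one of them has $1-\mathrm{cost}\ge2(1-w)/n$.

Complement its teeth as needed so that no body contains a root, and apply Lemma 3.4. The resulting simple comb has violation at least $(1-w)/n$. This is positive and at least $(6\alpha-2)/n$. ∎
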